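# Testing Granger causality with an unrestricted lag order: minimax rates under mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of nonparametric Granger causality tests, including doubly robust tests built on deep networks, deteriorate as lags are added. We determine what can be guaranteed when the lag order is unknown and possibly infinite. The series are bounded and stationary, and the conditional means are Lipschitz in each lag, with no decay across lags. The $\beta$-mixing coefficients obey a given bound that leaves $\beta(1)$ unrestricted.

First, Granger causality in mean is uniformly testable if and only if the bound tends to zero. Second, if the bound is summable, the smallest detectable reduction in mean squared forecast error has exact order $(\log\log n)^2/\log n$. The lower bound already holds for one-dependent series. Third, under a geometric bound, the smallest detectable coefficient in a linear lag-one alternative has the same order. A doubly robust statistic attains it, and no test does better even if the null is restricted to smooth Markov processes of finite order. Finally, if geometric $\beta$-mixing is replaced by geometric strong mixing, there is a fixed linear alternative against which no test has power above its size, at any sample size.

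## 1 Introduction

Deep networks have entered econometric inference mainly as estimators of nuisance functions (Chernozhukov et al., 2018; Farrell et al., 2021). Their attraction is that they accept many inputs. In time series the inputs are lags, which raises the hope that the lag order need no longer be kept small.

This matters for Granger causality, because the definition in Granger (1969) conditions on the entire past. Nonparametric tests and measures replace that past by a few lags (Su and White, 2008; Nishiyama et al., 2011; Song and Taamouti, 2018). Hui, Liu and Song (2025) combine deep networks with a doubly robust moment, so that a user can include enough lags to cover any plausible delay. They work with geometric $\beta$-mixing and a conditional mean with $s$ bounded derivatives.

Their theory fixes the lag order $q$. Their squared error bound for the conditional mean is $n^{-s/(s+q)}$ up to logarithms, while their test assumes nuisance errors smaller than $n^{-1/4}$. For independent data, deterioration with the dimension is unavoidable (Robins et al., 2009), and without smoothness or similar structure there is no useful test (Shah and Peters, 2020). Shi and Shah (2026) allow growing histories, but assume nuisance rates and that a window of $O(\log n)$ lags screens off the earlier past. Linear tests with infinitely many lags assume decaying coefficients (Lütkepohl and Poskitt, 1996). We ask what mixing and smoothness deliver on their own, with no bound on the lag order and no assumed learning rate.

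Some answers are known for related estimation problems. Modha and Masry (1998) construct predictors that are consistent under unknown memory, and Jiao et al. (2013) consistently estimate directed information on finite alphabets. These guarantees are not uniform in the memory. Hong and Linton (2020) obtain logarithmic rates when the influence of distant lags decays. Skorski (2026) shows that the transition probabilities of binary chains can be expensive to learn even when the mixing time is comparable to the order.

The closest work is Sharan et al. (2018). They show that predicting from $k$ lags loses at most $I/k$ in log loss, where $I$ is the mutual information between past and future. They also give window-length and conditional computational lower bounds for hidden Markov models. We borrow their idea of spreading an information budget over $k$ steps. Their bound does not apply directly, because a mixing real-valued series can have $I=\infty$.

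We make three contributions, all for bounded stationary series with conditional means Lipschitz in each lag and no restriction on the mixing coefficient at lag one. Write
$$
\delta_n=\frac{(\log\log n)^2}{\log n}.
$$

The first is that $\beta$-mixing caps the curse of dimensionality. Any given mixing bound that tends to zero yields a test that is valid and consistent uniformly over all lag orders. For a summable bound, truncation at $k$ lags changes the causality measure by $O(\log k/k)$. This order is attained by one-dependent series, so geometric mixing does not imply a geometric truncation error.

The second is the exact detection boundary. For summable bounds, the minimax separation in mean squared forecast error is of order $\delta_n$. For geometric bounds, $\delta_n$ is also the boundary for a doubly robust moment, and for the coefficient in a linear lag-one alternative. The hardest nulls in that problem are Markov of order $\log n/\log\log n$. Longer lags make it no harder.

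The third is that the type of mixing is decisive. Under geometric strong mixing, with the same smoothness, no valid test has nontrivial power against a certain fixed linear alternative.

These results do not contradict theorems that assume a fixed lag order and fast nuisance rates. They quantify how much those assumptions contribute.

Section 2 defines the hypotheses and statistics, Section 3 states the results, and Section 4 concludes. Assumptions and proofs are in the Appendix.

## 2 Hypotheses and test statistic

Let $W_t=(X_t,Y_t)\in[-1,1]^2$ be strictly stationary, and put $\mathcal F_t=\sigma(W_u:u\le t)$. We observe $W_1,\dots,W_n$. Fix an integer $p\ge1$. For $r\in\{0,p,\infty\}$ define
$$
\mathcal H_t^r=\sigma(Y_u:u<t;\ X_u:u<t-r),\qquad m_t^r=\mathbb E(Y_t\mid\mathcal H_t^r).
$$
Thus $m_t^0$ uses the whole past, and $m_t^\infty$ uses only the past of $Y$. Granger non-causality in mean is
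$$
\mathrm H_0:\quad m_t^0=m_t^\infty\quad\text{a.s.}
$$

Write $\kappa(Y,U\mid\mathcal B)=\mathbb E\operatorname{Cov}(Y,U\mid\mathcal B)$. The reduction in mean squared forecast error due to $X$ is
$$
D=\mathbb E(m_t^0-m_t^\infty)^2=\kappa(Y_t,Y_t\mid\mathcal H_t^\infty)-\kappa(Y_t,Y_t\mid\mathcal H_t^0).
$$
It vanishes exactly under $\mathrm H_0$.

We also consider a directional moment. Let $U_t=\varphi(W_{t-1},\dots,W_{t-p})$, where $|\varphi|\le1$ and $\varphi$ is 1-Lipschitz in each scalar argument. Set
$$
\psi=\kappa(Y_t,U_t\mid\mathcal H_t^p)=\mathbb E\big[(Y_t-m_t^p)\{U_t-\mathbb E(U_t\mid\mathcal H_t^p)\}\big].
$$
Then $\psi=0$ under $\mathrm H_0$. This is a doubly robust moment of the kind used by Hui et al. (2025), except that it also conditions on the older lags of $X$. That change lets us control the truncation error in both regressions. The integer $p$ describes the instrument only, and does not restrict the dynamics.

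For an integer $k$, divide $[-1,1]$ into $k^2$ equal intervals. Let $\bar W_t=(\bar X_t,\bar Y_t)$ be $W_t$ rounded to the midpoints, and let $\bar U_t=\varphi(\bar W_{t-1},\dots,\bar W_{t-p})$. The finite counterpart of $\mathcal H_t^r$ is
$$
\mathcal B_t^r=\sigma(\bar Y_u:t-k\le u<t;\ \bar X_u:t-k\le u<t-r).
$$

The mixing coefficient is
$$
\beta(j)=\mathbb E\,\mathrm{TV}\big\{\mathcal L((W_t)_{t\ge j}\mid\mathcal F_0),\ \mathcal L((W_t)_{t\ge j})\big\}.
$$
A process is *one-dependent* if $\beta(2)=0$. An *envelope* is a sequence $1=b_1\ge b_2\ge\dots\ge0$. Put
$$
\bar b(N)=\frac1N\sum_{j=1}^Nb_j,\qquad \tau_n=\bar b(\lceil1/\delta_n\rceil).
$$
Then $\tau_n\to0$ if $b_j\to0$, and $\tau_n\asymp\delta_n$ if $b$ is summable.

> **Algorithm 1.** Tests without a lag order.
>
> **Input:** the data, an envelope $b$, an instrument $\varphi$, and a level $\alpha$.
>
> **Step 1.** Set $k=\lfloor\log n/(20\log\log n)\rfloor$ and round the data.
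>
> **Step 2.** Compute the empirical law of $(\bar W_{t-k},\dots,\bar W_t)$ over $k<t\le n$. Let $\widehat\kappa$ denote $\kappa$ under this law. It is the average product of residuals from cell means.
>
> **Step 3.** Put $\widehat D=\widehat\kappa(\bar Y,\bar Y\mid\mathcal B^\infty)-\widehat\kappa(\bar Y,\bar Y\mid\mathcal B^0)$ and $\widehat\psi=\widehat\kappa(\bar Y,\bar U\mid\mathcal B^p)$.
>
> **Step 4.** With $C_0$ from Theorem 2, the omnibus test rejects if $\widehat D\ge C_0\tau_n/\alpha$. The doubly robust test rejects if $|\widehat\psi|\ge C_0\tau_n/\alpha$.

No sample splitting is used. The envelope enters only through the critical value.

## 3 Theory

Let $\mathcal P(b)$ be the class of laws satisfying Assumptions 1–3 in Appendix A: the process is bounded and stationary, $\beta(j)\le b_j$, and the conditional means $m_t^r$ are 1-Lipschitz in each lag. The subclass $\mathcal P_s(b)$ also satisfies Assumption 4, which requires $s$ bounded derivatives and bounded marginal densities. Upper bounds are proved on the larger class and lower bounds on the smaller one.

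### 3.1 Convergence rates of lag truncation

Mixing concerns observations separated by a gap, whereas a forecast conditions on everything in between. The first lemma connects the two. Revealing a gap of length $j$ in a series with $B$ values can add only about $j\log B$ to the information carried by the remote past.

**Lemma 1.** *Suppose Assumption 1 holds. Let $V_t$ be a function of $W_t$ with at most $B$ values, where $3\le B\le e^k$. Let $\xi_1,\dots,\xi_L$, with $L\le2k$, be finitely valued variables that together generate $\sigma(V_1,\dots,V_k)$. Let $p_i$ and $q_i$ be the conditional laws of $\xi_i$ given $(\mathcal F_0,\xi_{<i})$ and given $\xi_{<i}$, respectively. With $h_i^2=1-\sum_x\sqrt{p_i(x)q_i(x)}$,*
$$
\mathbb E\sum_{i=1}^Lh_i^2\le18\,k\,\bar b(\lceil k/\log B\rceil).
$$

**Lemma 2.** *There is a constant $C$, depending only on $p$, such that for $k\ge C$, every law in $\mathcal P(b)$, and $(r,\zeta)\in\{(0,Y),(\infty,Y),(p,U)\}$,*
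$$
\big|\kappa(\bar Y_t,\bar\zeta_t\mid\mathcal B_t^r)-\kappa(Y_t,\zeta_t\mid\mathcal H_t^r)\big|\le C\,\bar b(\lceil k/\log k\rceil).
$$

Each regression has a truncation error of at most the square root of this order. Double robustness makes the bias their product. No smoothness of the regression of $U_t$ is needed.

Let $D_k$ be the usual lag-$k$ version of $D$, without rounding:
$$
D_k=\mathbb E\{\mathbb E(Y_t\mid W_{t-1},\dots,W_{t-k})-\mathbb E(Y_t\mid Y_{t-1},\dots,Y_{t-k})\}^2 .
$$

**Theorem 1.** *For all large $k$ and every law in $\mathcal P(b)$,*
$$
|D_k-D|\le C\,\bar b(\lceil k/\log k\rceil).
$$
*For summable $b$ this is $O(\log k/k)$. Conversely, for every $s$ there is $c_s>0$ such that, for all large $k$, some one-dependent law in $\mathcal P_s(b)$ has $D=0$ and $D_k\ge c_s\log k/k$.*

### 3.2 Size and consistency

**Theorem 2.** *There are $C_0$ and $n_0$, depending only on $p$, such that for $n\ge n_0$, every envelope $b$, and every law in $\mathcal P(b)$,*
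$$
\mathbb E|\widehat D-D|+\mathbb E|\widehat\psi-\psi|\le C_0\tau_n .
$$
*Both tests in Algorithm 1 have size at most $\alpha$ over the null laws in $\mathcal P(b)$. Within $\mathcal P(b)$, their power is at least $1-\alpha$ when $D\ge2C_0\tau_n/\alpha$ and when $|\psi|\ge2C_0\tau_n/\alpha$, respectively.*

If $b$ is summable but unknown, one can use the critical value $\omega_n\delta_n$ for any $\omega_n\to\infty$. By Markov's inequality, both error probabilities then vanish uniformly at separation $2\omega_n\delta_n$.

### 3.3 Optimality and local power

A test is a measurable function $\Phi$ of the sample with values in $[0,1]$. Call an alternative $Q$ *undetectable* if, for every test $\Phi$, there is a null law $P\in\mathcal P_s(b)$ with
$$
\mathbb E_Q\Phi\le\mathbb E_P\Phi+4n^{-1/2}.
$$

**Theorem 3.** *Fix an integer $s\ge1$ and an envelope $b$. There are $c,C>0$ such that, for all large $n$, the class $\mathcal P_s(b)$ contains an undetectable $Q$ of each of the following kinds.*

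*(i) $D(Q)\ge c\delta_n$. Both $Q$ and $P$ are one-dependent, and $P$ may have infinite lag order.*

*(ii) Suppose $b_j\ge e^{-\lambda j}$ for some $\lambda>0$ and all $j$. For any given $0<\theta\le c\delta_n$, the law $Q$ is first-order Markov, the $X_t$ are i.i.d. uniform on $[-1,1]$, and*
$$
\mathbb E_Q(Y_t\mid\mathcal F_{t-1})=\theta X_{t-1}.\tag{1}
$$
*Here $\psi=\theta/3$ for $U_t=X_{t-1}$, and $P$ is Markov of order at most $C\log n/\log\log n$.*

*(iii) Under the condition on $b$ in (ii), $D(Q)\ge c/\log n$. Here $Q$ is first-order Markov, and $P$ is Markov of order at most $C\log n$.*

*(iv) $D(Q)\ge c\,b_{\lceil3\log_2n\rceil}$. Both laws are Markov of order at most $C\log n$.*

The null laws in (ii) and (iii) satisfy the Markov, geometric mixing, boundedness and Sobolev conditions that Hui et al. (2025) use to estimate the conditional mean. We do not impose their mixture-density or nuisance-rate conditions.

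Fix $\alpha<1/2$, and take either class $\mathcal P(b)$ or $\mathcal P_s(b)$. Let $\rho_n$ be the infimum of those $\rho$ for which some test has size at most $\alpha$ and power at least $1-\alpha$ whenever $D\ge\rho$. Define $\rho_n^\psi$ in the same way with $|\psi|\ge\rho$ and $U_t=X_{t-1}$.

**Corollary 1.** *For either class:*

*(a) $\rho_n\to0$ if and only if $b_j\to0$.*

*(b) If $b$ is summable, then $\rho_n\asymp(\log\log n)^2/\log n$.*

*(c) If $b_j=j^{-\gamma}$ with $0<\gamma\le1$, then $\rho_n$ has order $(\log n)^{-\gamma}$ up to powers of $\log\log n$.*

*(d) If $b$ is summable and $b_j\ge e^{-\lambda j}$, then $\rho_n^\psi\asymp(\log\log n)^2/\log n$. This remains true if the class is restricted to Markov laws of arbitrary finite order.*

The same arguments give the minimax rate for forecasting a single series.

**Corollary 2.** *If $b$ is summable, then over either class*
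$$
\inf_f\sup_P\ \mathbb E_P\{f(Y_1,\dots,Y_n)-m_{n+1}^\infty\}^2\asymp\frac{(\log\log n)^2}{\log n}.
$$

### 3.4 Strong mixing

The strong mixing coefficient $\alpha_{\rm mix}(j)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E'\in\mathcal F_0$ and $E\in\sigma(W_t:t\ge j)$. It cannot replace $\beta(j)$ in Theorem 2.

**Theorem 4.** *Fix $s\ge1$ and $\lambda>0$. Consider the stationary laws that satisfy Assumptions 2–4 and $\alpha_{\rm mix}(j)\le e^{-\lambda(j-1)}$. This class contains a fixed first-order Markov law $Q$ satisfying (1), with $\theta>0$, that has the following property. For every $n$, every $k\ge2$ and every test $\Phi$, some null law $P$ in the class is Markov of order $k$ and satisfies*
$$
\mathbb E_Q\Phi\le\mathbb E_P\Phi+4n\,2^{-k}.
$$
*Consequently, a test whose size is at most $\alpha$ for all finite lag orders has power at most $\alpha$ against $Q$.*

## 4 Conclusion

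For bounded series with Lipschitz conditional means, a $\beta$-mixing bound is enough to test Granger's full-history hypothesis. For summable envelopes the detection boundary is $(\log\log n)^2/\log n$, and cell means attain it. No choice of learner improves this worst case. A polynomial guarantee that is uniform in the lag order therefore needs further structure, such as decay in the influence of distant lags.

Algorithm 1 is a theoretical benchmark, and its constants are not tuned for practice. Powers of $\log\log n$ remain undetermined in Corollary 1(c). They also remain undetermined for the omnibus problem restricted to finite-order Markov laws with a geometric envelope, where our bounds are $1/\log n$ and $\delta_n$. We have not treated unbounded series or determined the exact rate when $\beta(1)$ is restricted.

# Appendix

## A Assumptions

**Assumption 1.** The process is strictly stationary and $\beta(j)\le b_j$, where $1=b_1\ge b_2\ge\dots\ge0$.

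**Assumption 2.** $W_t\in[-1,1]^2$.

**Assumption 3.** For $r\in\{0,p,\infty\}$, the variable $m_t^r$ is a measurable function of the coordinates that generate $\mathcal H_t^r$. This function is defined on the full product of intervals $[-1,1]$ and is 1-Lipschitz in each coordinate.

**Assumption 4.** All partial derivatives of these functions of total order at most $s$ exist and are bounded by one. The marginal densities of $X_t$ and $Y_t$ exist and are bounded by four.

Under $\mathrm H_0$ the three conditional means coincide, so Assumption 3 restricts only the autoregression function of $Y$.

We use repeatedly that $\bar b(N)$ is nonincreasing, that $N\bar b(N)$ is nondecreasing, and that $\bar b(N)\ge\max(b_N,1/N)$. In particular, changing $N$ by a constant factor changes $\bar b(N)$ by at most a constant factor.

## B Proofs of lemmas

### B.1 Lemma 1

Write $V_j^k=(V_j,\dots,V_k)$, and evaluate all mass functions at the realized values. Put
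$$
H=\sum_ih_i^2,\qquad \Lambda=\prod_i\frac{p_i(\xi_i)}{q_i(\xi_i)}=\frac{P(V_1^k\mid\mathcal F_0)}{P(V_1^k)}.
$$
Given $(\mathcal F_0,\xi_{<i})$, the mean of $\sqrt{q_i(\xi_i)/p_i(\xi_i)}$ is $1-h_i^2\le e^{-h_i^2}$. Iterating gives the standard Hellinger supermartingale bound
$$
\mathbb E[e^H\Lambda^{-1/2}]\le1.\tag{B.1}
$$

For $1\le j\le k$ we have $\Lambda\le\Lambda_j/\pi_j$, where
$$
\Lambda_j=\frac{P(V_j^k\mid\mathcal F_0)}{P(V_j^k)},\qquad \pi_j=P(V_1^{j-1}\mid V_j^k).
$$
The variable $\Lambda_j$ is the density of the joint law of the past and $V_j^k$ with respect to the product law. The product law gives $\{\Lambda_j>2\}$ at most half of its true probability. Hence $P(\Lambda_j>2)\le2\beta(j)$. Also $\mathbb E(1/\pi_j)\le B^{j-1}$.

Apply Markov's inequality to $1/\pi_j$ and to (B.1). Outside an event of probability $2b_j+2e^{-j}$,
$$
H\le j+\tfrac12\{\log2+(j-1)\log B+j\}\le2j\log B .
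$$
Let $N=\lceil k/\log B\rceil$. Since $H\le2k$, integrating this tail bound gives
$$
\mathbb EH\le2\log B\Big\{1+\sum_{j=1}^{N}(2b_j+2e^{-j})\Big\}\le9N\,\bar b(N)\log B .
$$
Finally, $N\log B\le2k$. ∎

### B.2 Lemma 2

For $\mathcal B\subset\mathcal A$, the law of total covariance gives
$$
\kappa(Y,\zeta\mid\mathcal B)-\kappa(Y,\zeta\mid\mathcal A)=\mathbb E\big[\{\mathbb E(Y\mid\mathcal A)-\mathbb E(Y\mid\mathcal B)\}\{\mathbb E(\zeta\mid\mathcal A)-\mathbb E(\zeta\mid\mathcal B)\}\big].\tag{B.2}
$$

First let $r\in\{0,p\}$. Divide $1,\dots,k$ into $\lfloor k/(r+1)\rfloor$ consecutive blocks of length $r+1$ and a remainder. For a block ending at $t$, list two variables in this order:
$$
(\bar Y_{t-r},\dots,\bar Y_{t-1}),\qquad(\bar X_{t-r},\dots,\bar X_{t-1},\bar W_t).
$$
Omit empty variables, and list the remainder last. Apply Lemma 1 with $V_t=\bar W_t$ and $B=k^4$. The second variable $\xi_i$ of some block then satisfies
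$$
\mathbb Eh_i^2\le C\,\bar b(\lceil k/\log k\rceil).
$$

Let $t$ be the end of that block. By stationarity it suffices to prove the lemma at this $t$. With $\mathcal B'=\sigma(\xi_{<i})$ and $\mathcal A=\mathcal F_0\vee\mathcal B'$,
$$
\mathcal B'\subset\mathcal B_t^r\subset\mathcal A\subset\mathcal H_t^r.
$$
Each $Z\in\{\bar Y_t,\bar\zeta_t\}$ is a function of $\xi_{\le i}$ bounded by one. Since $\|p_i-q_i\|_1^2\le8h_i^2$,
$$
\|\mathbb E(Z\mid\mathcal A)-\mathbb E(Z\mid\mathcal B_t^r)\|_2^2\le\|\mathbb E(Z\mid\mathcal A)-\mathbb E(Z\mid\mathcal B')\|_2^2\le8\,\mathbb Eh_i^2.
$$
By (B.2), replacing $\mathcal B_t^r$ by $\mathcal A$ changes $\kappa(\bar Y_t,\bar\zeta_t\mid\cdot)$ by at most $8\mathbb Eh_i^2$. Replacing $(\bar Y_t,\bar\zeta_t)$ by $(Y_t,\zeta_t)$ then costs at most $C/k^2$.

Now round those arguments of $m_t^r$ whose time index lies in $1,\dots,t-1$. There are at most $2k$ of them, so Assumption 3 gives an $\mathcal A$-measurable variable within $2/k$ of $m_t^r$. Thus $\|m_t^r-\mathbb E(Y_t\mid\mathcal A)\|_2\le2/k$. By (B.2), replacing $\mathcal A$ by $\mathcal H_t^r$ costs at most $2/k$. This proves the claim for finite $r$.

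For $r=\infty$, apply the case $r=0$ to the process $(0,Y_t)$. ∎

### B.3 Coding and smoothness

We *code* a symbol $c\in\{1,\dots,B\}$ as $R=(c-\upsilon/2)/B$, where $\upsilon$ is a fresh uniform variable on $[0,1]$. The symbol can be read from its code. If every symbol has probability at most $2/B$, then $R$ has density at most four, so $\mu=\mathbb ER\ge1/8$.

**Lemma 3.** *Let $f$ be a measurable function of the signs and symbols of countably many signed codes, each with at most $B$ symbols, and let $|f|\le a$. There is a constant $C_s$ such that, if*
$$
a(C_sB)^s\le1,\tag{B.3}
$$
*then $f$ extends to the product of intervals $[-1,1]$ with all partial derivatives of order at most $s$ bounded by one.*

*Proof.* The intervals occupied by different signed symbols are at least $1/(2B)$ apart. For each coordinate, choose a smooth probability vector $w(y)$ on the signed symbols that is the appropriate point mass on each interval. Interpolating across the gaps, we can ensure $\|w^{(l)}(y)\|_1\le(C_sB)^l$ for $1\le l\le s$.

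Define the extension as the integral of $f$ against $\bigotimes_iw(y_i)$. A derivative of total order $l$ affects at most $l$ factors, and the other factors remain probability measures. It is therefore bounded by $a(C_sB)^l$. ∎

### B.4 Two constructions

Both constructions have parameters $k,A\ge2$ and $0<a\le1/2$. They use i.i.d. *keys* $K_t$, uniform on a set of $A$ elements, and *windows* $\mathbf K_t=(K_{t-k+1},\dots,K_t)$. Each has null laws $P_g$, indexed by a function $g$ of a window, and an alternative $Q$ in which the values of $g$ are replaced by fresh noise.

**Construction I.** Let $I_t$ be i.i.d. Bernoulli$(\pi)$, independent of the keys. Define either the *short switch* $J_t=I_t$ or the *long switch* $J_t=\max_{t-k<u\le t}I_u$.

Under $P_g$, set $\Gamma_t=g(\mathbf K_t)\in\{-1,1\}$. Under $Q$, let the $\Gamma_t$ be i.i.d. uniform signs, independent of the keys and switches. Given these variables, draw independently over $t$:

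- $X_t$ with density $(1+aJ_t\Gamma_tx)/2$ on $[-1,1]$;
- a sign $\varepsilon_{t+1}$ with mean $aJ_t\Gamma_t$, conditionally independent of $X_t$.

Put $Y_t=\varepsilon_tR_t$, where $R_t$ codes $(K_t,I_t)$ with $B=2A$.

The law $P_g$ is Markov of order $k$. It satisfies $\mathrm H_0$, because $m_t^0=\mu aJ_{t-1}g(\mathbf K_{t-1})$ is a function of $k$ lags of $Y$.

Under $Q$, the variable $X_t$ is uniform and independent of $(Y_{\le t},X_{<t})$, and $\mathbb E(\Gamma_t\mid\mathcal F_t)=aJ_tX_t$. Hence
$$
m_t^0=\mu a^2J_{t-1}X_{t-1},\qquad m_t^p=m_t^\infty=0,\qquad D(Q)=\tfrac13\mu^2a^4\,\mathbb EJ_0.\tag{B.4}
$$
The law $Q$ is Markov of order $k$. With the short switch, it is one-dependent and first-order Markov.

**Construction II.** Let $A=4^d$, $G=\mathbb F_2^d\times\mathbb F_2^d$, and $\chi(x,y)=(-1)^{x\cdot y}$. For $Z$ uniform on $G$,
$$
\mathbb E[\chi(v+Z)\chi(v'+Z)]=\mathbb 1\{v=v'\}.\tag{B.5}
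$$
Take mutually independent i.i.d. sequences: the keys $K_t$; markers $I_t\sim$ Bernoulli$(1/k)$; uniform elements $Z_t,H_t,\gamma_t^*$ of $G$; and signs $e_t$ with mean $a$.

Let $t^-$ be the last time before $t$ with $I_{t^-}=1$. If $t-t^-<k$, set $\gamma_t=0$. Otherwise set $\gamma_t=g(\mathbf K_t)\in G$ under $P_g$, and $\gamma_t=\gamma_t^*$ under $Q$. Define
$$
S_t=Z_t+\begin{cases}S_{t-1},&I_t=0,\\[2pt] \gamma_t+\sum_{u=t^-}^{t-1}H_u,&I_t=1.\end{cases}
$$
Let $X_t$ code $S_t$. Put $\varepsilon_t=e_t\chi(S_{t-1})$ and $Y_t=\varepsilon_tR_t$, where $R_t$ codes $(I_t,Z_t,H_t,K_t)$ with $B=2A^3$.

Under both laws, $m_t^0=\mu a\chi(S_{t-1})$. Under $P_g$, the past of $Y$ determines $S_{t-1}$, so $\mathrm H_0$ holds. Observing only the increments of a hidden state is a familiar way to combine finite dependence with long conditional memory; compare Lőrinczi et al. (1998).

In both constructions, Lemma 3 shows that (B.3) implies Assumptions 2–4. For (B.4), apply the lemma to the coefficient of $X_{t-1}$. All the other conditional means are functions of signs and symbols, bounded by $a$.

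Let $\mathbb E_g$ denote averaging over a uniformly random function $g$. The next lemma is a birthday argument.

**Lemma 4.** *In either construction, let $\Phi$ be a test and let $\mathcal G$ contain at least half of all functions $g$. Then some $g\in\mathcal G$ satisfies*
$$
|\mathbb E_{P_g}\Phi-\mathbb E_Q\Phi|\le2(n+1)A^{-k/2}.
$$

*Proof.* Two windows ending at different times agree with probability $A^{-k}$, even if they overlap. Indeed, taken in time order, each of the $k$ equations involves a uniform key that is later than all keys used so far. The same holds for windows from two sequences whose keys at each time are either shared or independent.

A sample uses $g$ at no more than $n+1$ times. In Construction II these are the markers in $1,\dots,n$ and the last marker up to time zero, and they are independent of the keys.

Draw two conditionally independent samples using the same random $g$. If all their windows are distinct, the values of $g$ are independent and uniform. The pair is therefore within total variation $2(n+1)^2A^{-k}$ of two independent samples from $Q$. The function $(\Phi_1-\mathbb E_Q\Phi)(\Phi_2-\mathbb E_Q\Phi)$ ranges over an interval of length at most one, so
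$$
\mathbb E_g(\mathbb E_{P_g}\Phi-\mathbb E_Q\Phi)^2\le2(n+1)^2A^{-k}.
$$
Restricting the average to $\mathcal G$ at most doubles the bound. ∎

### B.5 Mixing in Construction I

The second moment calculations below follow the idea of the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 5.** *Use the short switch, and let $A$ exceed a sufficiently large absolute constant.*

*(a) If $k\pi a^2\le\frac14\log A$, then at least half of all $g$ satisfy $\beta(j)\le A^{-j/16}$ for every $j\ge2$.*

*(b) If $\pi=1$, then for any $k$ and $a$, at least half of all $g$ satisfy $\alpha_{\rm mix}(j)\le A^{-j/16}$ for every $j\ge2$.*

*Proof.* Both coefficients vanish for $j>k$. For $2\le j\le k$, we show that the mean square over $g$ of the relevant coefficient is at most $2A^{-j/4}$. Markov's inequality then bounds the proportion of bad $g$ by $\sum_{j\ge2}2A^{-j/8}\le1/2$.

Let $K^-$ be the keys up to time zero, and let $K^\circ=(K_1,\dots,K_{j-1})$ be the keys in the gap. Let $F$ consist of $(K_t)_{t\ge j}$ and $(I_t)_{t\ge j-1}$. These three objects are independent.

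Put $O_t=(X_t,\varepsilon_{t+1})$. Apart from independent coding noise, $(W_t)_{t\ge j}$ is a function of $F$ and $(O_t)_{t\ge j-1}$. Its conditional law given $\mathcal F_0$ depends only on $K^-$.

The windows that meet the gap end in
$$
T=\{j-1,\dots,k+j-2\},\qquad |T|=k.
$$
Call $t\in T$ *early* if $t<k$, and *late* otherwise. An early window contains the entire gap. A late window contains no key of $K^-$. Given $F$, the outputs after $T$ are independent of the past, the gap and the outputs in $T$.

*(a)* Let $\nu_i$ be the law of $O_t$ under $Q$ given $I_t=i$. Given also $\Gamma_t$, the density of $O_t$ with respect to $\nu_{I_t}$ is
$$
1+I_t\Gamma_t\,\eta(x,\varepsilon),\qquad \eta(x,\varepsilon)=\frac{a(x+\varepsilon)}{1+a^2x\varepsilon}.
$$
Here $\int\eta\,d\nu_1=0$ and $\int\eta^2d\nu_1\le2a^2$.

Let $L_e$ and $L_l$ be the products of these densities over early and late times. Given $(K^-,F)$, the outputs in $T$ have density $\mathbb E_{K^\circ}(L_eL_l)$. The density $\mathbb E_{K^\circ}L_l$ does not depend on $K^-$. Comparing with it and using the triangle inequality gives
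$$
\beta(j)\le\mathbb E\big\|\mathbb E_{K^\circ}\{(L_e-1)L_l\}\big\|_1,
$$
where norms refer to $\bigotimes_{t\in T}\nu_{I_t}$.

Let a prime denote an independent redraw of the gap keys. Then
$$
\beta(j)^2\le\mathbb E\big\langle(L_e-1)L_l,\ (L_e'-1)L_l'\big\rangle .
$$
The inner product is at most $\prod_{t\in T}(1+2a^2I_t)$. This bound is independent of the keys, and its mean is at most $e^{2k\pi a^2}\le A^{1/2}$.

The inner product has mean zero over $g$ whenever every early window of the first sequence differs from all the other windows involved. That condition fails only if the two gaps agree, or if windows at different times agree. Its failure probability is at most $A^{1-j}+2k^2A^{-k}\le2A^{-j/2}$. Therefore
$$
\mathbb E_g\beta(j)^2\le2A^{1/2-j/2}\le2A^{-j/4}.
$$

*(b)* Fix a future event $E$. For a sign vector $\gamma\in\{-1,1\}^T$, let $h(F,\gamma)\in[0,1]$ be the probability of $E$ when the outputs in $T$ are generated from $\gamma$. Expand
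$$
h(F,\gamma)=\sum_{S\subset T}c_S(F)\gamma_S,\qquad \gamma_S=\prod_{t\in S}\gamma_t,\qquad\sum_Sc_S(F)^2\le1.
$$
Let $h_e$ be the sum over sets containing an early time. It equals $h$ minus the average of $h$ over the early signs, so $|h_e|\le1$. The remaining terms, evaluated at $\Gamma$, do not depend on $K^-$. By Jensen's inequality and then Cauchy–Schwarz,
$$
\operatorname{Var}P(E\mid\mathcal F_0)\le\mathbb E[h_e(F,\Gamma)h_e(F,\Gamma')]\le A^{1-j}+\Big(\mathbb E\sum_{S,S'}M_{S,S'}^2\Big)^{1/2}.\tag{B.6}
$$
Here both sets contain an early time, and
$$
M_{S,S'}=\mathbb E\big[\mathbb 1\{K^\circ\ne K^{\circ\prime}\}\,\Gamma_S\Gamma'_{S'}\mid F\big].
$$
The right side of (B.6) does not depend on $E$, so it bounds $\alpha_{\rm mix}(j)^2$.

Let $t_0=\min(S\cup S')$, and suppose by symmetry that $t_0\in S$. Put $\ell=k+j-1-t_0$, so that $j\le\ell\le k$. Write $M_{S,S'}^2$ using two independent copies of $(K^-,K^\circ,K^{\circ\prime})$. This gives a product of signs from four key sequences. Its mean over $g$ is zero unless the window at $t_0$ in the first sequence equals another window in the product. There are three possibilities.

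- Equality at time $t_0$ with its primed partner is excluded by the indicator.
- Equality at time $t_0$ with either of the other two sequences has probability $A^{-\ell}$, because $\ell$ keys of the window lie before time $j$.
- Equality with a window at a different time has total probability at most $4kA^{-k}$.

Thus $\mathbb E_g\mathbb EM_{S,S'}^2\le2A^{-\ell}+4kA^{-k}\le6\ell A^{-\ell}$. At most $4^\ell$ pairs $(S,S')$ have a given $t_0$. For large $A$,
$$
\mathbb E_g\mathbb E\sum_{S,S'}M_{S,S'}^2\le\sum_{\ell\ge j}6\ell(4/A)^\ell\le A^{-j/2}.
$$
By (B.6), $\mathbb E_g\alpha_{\rm mix}(j)^2\le A^{1-j}+A^{-j/4}\le2A^{-j/4}$. ∎

### B.6 Properties of Construction II

**Lemma 6.** *In Construction II, $Q$ and every $P_g$ are one-dependent. If $A\ge16$ and $ka^2\le\frac14\log A$, then*
$$
D(Q)\ge\mu^2a^2/10,\qquad D_k(P_g)\ge\mu^2a^2/10 .
$$

*Proof.* Let $\omega_t$ collect all the i.i.d. variables at time $t$, including the coding noise. Let $T$ be the first marker at or after time 2. Then $(W_t)_{t\ge2}$ is a function of $(\omega_t)_{t\ge2}$, $S_1$ and $S_T$. Indeed, every marker after $T$ uses only variables from the preceding marker onward.

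Condition on all the i.i.d. variables except $Z_1$ and $H_1$. Then $S_1$ is $Z_1$ plus a constant. Since $T^-\le1<T$, the state $S_T$ is $H_1$ plus a constant. Hence $(S_1,S_T)$ is uniform and independent of $(\omega_t)_{t\ne1}$. This proves one-dependence.

For the inequalities, consider an observer who predicts $\chi(S_0)$. Under $Q$ the observer sees $Y_{\le0}$, and under $P_g$ the observer sees $Y_{1-k},\dots,Y_0$. The quantity to be bounded is $\mu^2a^2$ times the expected conditional variance of $\chi(S_0)$.

Let $u$ be the last marker up to time zero. The event
$$
E=\{u>-k,\ u-u^-\ge k\}
$$
has probability $\{1-(1-1/k)^k\}(1-1/k)^{k-1}>1/5$. On $E$, the state $S_u$ contains a uniform summand that the observer does not see and that affects no earlier state. It is $\gamma_u^*$ under $Q$ and $H_{u^-}$ under $P_g$.

On $E$, reveal all the i.i.d. variables up to time zero except this summand and $e_{u+1},\dots,e_0$. Extra information can only reduce the expected conditional variance. Given the revealed variables, $V=S_0-Z_0$ is uniform on $G$. The remaining observations are the fewer than $k$ signs $\varepsilon_{u+1},\dots,\varepsilon_0$. Given $V$, they are independent with means $\pm a$, and their law does not involve $Z_0$.

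Let $L_v$ be their likelihood at $V=v$ relative to uniform signs, and put $\bar L=A^{-1}\sum_vL_v$. The posterior of $V$ is $w(v)=L_v/(A\bar L)$. By (B.5), averaging over $Z_0$ gives
$$
\mathbb E\Big\{\sum_vw(v)\chi(v+Z_0)\Big\}^2=\mathbb E\sum_vw(v)^2=\mathbb Ew(V)\le\mathbb E\sqrt{w(V)} .
$$
We have $\mathbb EL_V\le(1+a^2)^k$ and $\mathbb E(1/\bar L)=1$. By Cauchy–Schwarz,
$$
\mathbb E\sqrt{w(V)}\le(e^{ka^2}/A)^{1/2}\le A^{-3/8}<\tfrac12 .
$$
So the expected conditional variance is at least $1/2$ on $E$, and at least $1/10$ overall. ∎

## C Main proofs

### C.1 Proof for Theorem 1

For $r\in\{0,\infty\}$, the $\sigma$-field generated by the $k$ unrounded lags lies between $\mathcal B_t^r$ and $\mathcal H_t^r$. The forecast error $\kappa(Y_t,Y_t\mid\cdot)$ is monotone in the $\sigma$-field, and rounding $Y_t$ changes it by $O(k^{-2})$. The upper bound follows from Lemma 2.

For the converse, use any $P_g$ from Construction II. Let $A$ be the largest power of four not exceeding $k^{1/(12s)}$, and put $a^2=\log A/(4k)$. Then $aA^{3s}\to0$, so (B.3) holds for large $k$. Lemma 6 gives the claim. ∎

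### C.2 Proof for Theorem 2

Let $\nu$ be the law of $\Xi_t=(\bar W_{t-k},\dots,\bar W_t)$, and let $\widehat\nu$ be its empirical law. For large $n$, the variable $\Xi_t$ takes at most $k^{4(k+1)}\le n^{1/4}$ values.

Divide the indices into residue classes modulo $k+\lceil\sqrt n\rceil$. Each class has $N\ge\sqrt n/2$ elements. Within a class, let $\nu_i$ be the conditional law of its $i$th window given the earlier ones. The empirical law of the class minus $\nu$ equals
$$
\frac1N\sum_i(\delta_{\Xi_i}-\nu_i)+\frac1N\sum_i(\nu_i-\nu).
$$
The first average is a martingale average with expected squared Euclidean norm at most $1/N$. Its expected $\ell_1$ norm is therefore at most $(n^{1/4}/N)^{1/2}$. For the second, $\mathbb E\,\mathrm{TV}(\nu_i,\nu)\le\beta(\lceil\sqrt n\rceil)$. Averaging over the classes,
$$
\mathbb E\,\mathrm{TV}(\widehat\nu,\nu)\le n^{-1/8}+b_{\lceil\sqrt n\rceil}\le C\tau_n.\tag{C.1}
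$$

For $|Z|\le2$, the quantity $\kappa(Z,Z\mid\mathcal B_t^r)$ is the minimum of $\int(Z-f)^2d\nu$ over $\mathcal B_t^r$-measurable $f$ with $|f|\le2$. It is therefore 16-Lipschitz in total variation. By polarization, each $\widehat\kappa$ in Algorithm 1 is within $8\,\mathrm{TV}(\widehat\nu,\nu)$ of its population value.

Since $k/\log k\asymp1/\delta_n$, Lemma 2 and (C.1) prove the error bound. The size and power statements follow from Markov's inequality. ∎

### C.3 Proof for Theorem 3

In every case take $k=\lceil3\log n/\log A\rceil$. The bound in Lemma 4 is then at most $4n^{-1/2}$. It remains to check that $Q$ and at least half of the $P_g$ belong to $\mathcal P_s(b)$, and to compute the separation.

For (i) and (ii), let $A$ be the largest power of four not exceeding $(\log n)^{1/(12s)}$. Then
$$
k\asymp\frac{\log n}{\log\log n},\qquad a_*^2:=\frac{\log A}{4k}\asymp\delta_n,\qquad a_*A^{3s}\to0 .
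$$
Thus, for large $n$, (B.3) holds in both constructions whenever $a\le a_*$.

*(i)* Use Construction II with $a=a_*$, and apply Lemma 6.

*(ii)* Use Construction I with the short switch and $\pi=1$. For $0<\theta\le a_*^2/8$, choose $a\le a_*$ with $\mu a^2=\theta$. Equation (B.4) gives (1) and $\psi=\theta/3$. Since $A\to\infty$, eventually $A^{-j/16}\le e^{-\lambda j}\le b_j$ for all $j$. Lemma 5(a) gives the required mixing bound.

*(iii)* Use the short switch with $\pi=1/k$. Let $A\ge e^{16\lambda}$ be a large constant, and let $a$ be a positive constant satisfying (B.3). Lemma 5(a) applies, and (B.4) gives $D(Q)=\mu^2a^4/(3k)$.

*(iv)* Use the long switch with $A=2$ and $\pi=b_k/(3k)$. Let $a$ be a positive constant satisfying (B.3).

Redraw all the driving variables with time index at most zero, giving the noise in $(X_t,\varepsilon_{t+1})$ the index $t$. For $j\ge2$, this produces a copy of $(W_t)_{t\ge j}$ that is independent of $\mathcal F_0$. If $j>k$, the copy equals the original. If $j\le k$, it equals the original unless one of the two versions has $I_t=1$ for some $2-k\le t\le k-1$. That event has probability at most $3k\pi=b_k\le b_j$.

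Thus $\beta(j)\le b_j$ under $Q$ and under every $P_g$. Finally, $\mathbb EJ_0\ge1-e^{-k\pi}\ge b_k/6$, and (B.4) gives the separation. ∎

### C.4 Proof for Corollary 1

Theorem 2 gives $\rho_n,\rho_n^\psi\le C\tau_n$. The lower bounds in (a) and (c) follow from Theorem 3(iv), the one in (b) from Theorem 3(i), and the one in (d) from Theorem 3(ii). For (c), note that $\bar b(N)\asymp N^{-\gamma}$ when $\gamma<1$, and $\bar b(N)\asymp\log N/N$ when $\gamma=1$. ∎

### C.5 Proof for Corollary 2

For the upper bound, fit the cell means $\widehat f$ of $\bar Y_t$ on $\mathcal B_t^\infty$ using the first $\lfloor n/2\rfloor$ observations, with $k$ chosen for that sample size. Let $f_k$ be the population cell mean.

Lemma 2 and the Pythagorean identity give $\mathbb E(f_k-m_t^\infty)^2\le C\delta_n$. Since $\widehat f$ minimizes the empirical squared error,
$$
\|\widehat f-f_k\|_{L_2(\nu)}^2\le8\,\mathrm{TV}(\widehat\nu,\nu).
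$$
The right side has mean $O(\delta_n)$ by (C.1). Evaluating $(\widehat f-f_k)^2$ at the final window, instead of at an independent window, adds at most $4\beta(\lceil\sqrt n\rceil)=O(\delta_n)$ to its mean.

For the lower bound, use the laws from Theorem 3(i). Clipping a forecast $f$ to $[-a,a]$ does not increase its risk. After clipping,
$$
\Phi=\{f-\mu a\chi(S_n)\}^2/(4a^2)
$$
is a function of $W_1,\dots,W_n$ with values in $[0,1]$. By Lemma 6, $\mathbb E_Q\Phi\ge D(Q)/(4a^2)\ge\mu^2/40$. Lemma 4 gives a $g$ with $\mathbb E_{P_g}\Phi\ge\mu^2/40-4n^{-1/2}$. Under $P_g$ we have $m_{n+1}^\infty=\mu a\chi(S_n)$, so the risk is at least a constant times $a^2\asymp\delta_n$. ∎

### C.6 Proof for Theorem 4

Use Construction I with the short switch and $\pi=1$. Fix $A\ge\max(4,e^{16\lambda})$ large enough for Lemma 5, and fix $a>0$ satisfying (B.3). The law $Q$ depends on neither $n$ nor $k$. It is one-dependent and satisfies (1) with $\theta=\mu a^2$.

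For every $k$, Lemma 5(b) shows that at least half of the null laws $P_g$ have $\alpha_{\rm mix}(j)\le e^{-\lambda j}$ for all $j\ge2$. The required bound at $j=1$ is automatic. By Lemma 4, one of these laws satisfies
$$
\mathbb E_Q\Phi-\mathbb E_{P_g}\Phi\le2(n+1)A^{-k/2}\le4n\,2^{-k}.
$$
Letting $k\to\infty$ with $n$ fixed proves the last assertion. ∎
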